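# A Short Inductive Proof of Rapid Mixing for Markov Chain Monte Carlo Data Association

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper gives a short proof of the theorem of Oh, Russell and Sastry that single-scan Markov chain Monte Carlo data association (MCMCDA) mixes rapidly and hence approximates joint probabilistic data association (JPDA). The assumptions are theirs: a known number $K$ of targets, $N$ validated measurements, a positive false alarm rate, a detection probability strictly between zero and one, and association weights in $[1/R,R]$. Canonical paths are replaced by one induction on the number of vertices of a graph, using only conditioning and convexity of the square. The argument also lowers the prefactor in their mixing time bound from $4R^4K^2N$ to $4RKN$.

## I. Introduction

A tracker that follows several targets through clutter has to weigh the possible assignments of measurements to targets. The JPDA filter [1] does so through *association probabilities*, which are the edge marginals of a random weighted matching in a bipartite graph. Oh, Russell and Sastry [2] estimate them with a Markov chain that adds, deletes or switches one edge at a time. Their main theorem bounds the mixing time of this chain by a polynomial in $K$, $N$ and the weight bound $R$ [2, Theorem 2]. A sampling estimate then turns the bound into an approximation scheme [2, Theorem 3].

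The difficulty lies in bounding the spectral gap. The arguments known to us that allow large degrees and large edge weights fall into three groups:

- *Path* arguments go back to Jerrum and Sinclair [3], [4] and are used in [2]. Two matchings are joined by unwinding the paths and cycles of their symmetric difference, and an injective encoding bounds the load on each transition. Chen *et al.* [5] sharpen the result by routing paths between coupled conditional distributions and applying a local-to-global theorem.
- *Spectral independence* arguments start from covariance bounds. Chen, Chen and Zhang [6] combine such bounds with a comparison theorem for field dynamics. For a fixed common edge weight, they show that the inverse gap of Glauber dynamics is at most linear in the number of edges. Miao and Yin [7] build on this to prove near-linear mixing, also for the Jerrum–Sinclair chain.
- *Bochner-type* arguments expand the square of the generator. Extending the method of Göbel *et al.* [8], Chen and Liu [9, Appendix D.1] bound the gap for common independent sets of two matroids, which include bipartite matchings. They soften the constraints, verify two matrix curvature conditions, apply a general Poincaré inequality, and return to the original model.

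The contribution of this paper is a proof that needs no paths, encoding, coupling, matrix inequality or auxiliary state space. Let $f$ be a function of a random weighted matching of a finite simple graph $H$. Let $\mathcal D_H(f)$ be the weighted mean-square change of $f$ under addition and switch moves, defined in (6). We show that, for every vertex $v$,

$$
\operatorname{Var}_H f+(\mathbb E_Hf-\mathbb E_{H-v}f)^2\le \mathcal D_H(f).
$$

Rapid mixing requires only the bound on the variance. The second term is included because it makes the inequality provable by induction. Conditioning on the partner of $v$ produces differences of conditional means, and one move of the chain converts these into terms of the same second kind on smaller graphs.

Several ingredients come from earlier work. Conditioning on the partner of a vertex is the recursion of Heilmann and Lieb [10]. Inductive decomposition of the variance is a standard technique; see Jerrum, Son, Tetali and Vigoda [11]. The closest argument in outline is [5], which also bounds differences of conditional means by a Dirichlet form, but does so with couplings and paths. The switch move, which carries an unmatched vertex along an alternating path, is the one used in [3]. The size-independent inequality of [9] suggested that the constant above should be one. In view of [6], [7] and [9], we claim novelty for the proof and not for the order of the gap.

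Section II sets up the association problem, and Section III recalls how a spectral gap controls mixing. Section IV states the results, and the Appendix proves them. The separate, qualitative convergence result for the multi-scan algorithm in [2] is not our subject.

## II. Single-Scan Data Association

### A. Problem Formulation

We use the model of [2, Section IV]. Let $G=(U,V,E)$ be the bipartite graph on $N$ measurements $U$ and $K$ targets $V$, in which an edge means that the measurement is validated for the target. We assume $E\neq\emptyset$, since otherwise there is nothing to estimate. Each edge $e$ has a likelihood $L_e$ with

$$
0<\underline L\le L_e\le\bar L<\infty .
$$

The set $\Omega$ of joint association events consists of all matchings of $G$. Given a false alarm rate $\lambda_{\rm f}>0$ and a detection probability $0<p_{\rm d}<1$, the posterior is

$$
\pi(\omega)\propto\lambda_{\rm f}^{N-|\omega|}p_{\rm d}^{|\omega|}(1-p_{\rm d})^{K-|\omega|}\prod_{e\in\omega}L_e. \tag{1}
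$$

The association probability $\beta_{jk}$ is the probability under $\pi$ that measurement $j$ is matched to target $k$. The probability that $k$ is unmatched is denoted by $\beta_{0k}$.

### B. Edge Weights

Put $c=p_{\rm d}/(\lambda_{\rm f}(1-p_{\rm d}))$ and $\theta_e=cL_e$. Then (1) reads $\pi(\omega)\propto\prod_{e\in\omega}\theta_e$. Define

$$
\Theta=\max\{1,\max_e\theta_e\},\qquad R=\max\{1,\ c\bar L,\ (c\underline L)^{-1}\}.
$$

This $R$ is the constant of [2]. We have $1/R\le\theta_e\le\Theta\le R$ for every edge $e$.

## III. Markov Chain Monte Carlo

Let $P$ be a transition matrix on a finite set, reversible with respect to a positive distribution $\pi$. Write $Q(x,y)=\pi(x)P(x,y)$. The *Dirichlet form* is the following sum over unordered pairs of states:

$$
\mathcal E(f)=\sum_{\{x,y\}}Q(x,y)\,(f(x)-f(y))^2=\langle f,(I-P)f\rangle_\pi .
$$

Let $P_x^t$ be the law after $t$ steps from $x$, and let $\|\cdot\|$ denote total variation distance. The *mixing time* $\tau_x(\epsilon)$ is the least $t$ such that $\|P_x^s-\pi\|\le\epsilon$ for all $s\ge t$. Logarithms are natural. The next fact is standard [12], and we include its proof for completeness.

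**Theorem 1:** Suppose that $P(x,x)\ge\frac12$ for all $x$, and that some $T\ge2$ satisfies $\operatorname{Var}_\pi f\le T\,\mathcal E(f)$ for all $f$. Then, for every $x$ and $0<\epsilon\le1$,

$$
\tau_x(\epsilon)\le T\left(\tfrac12\log\pi(x)^{-1}+\log\epsilon^{-1}\right). \tag{2}
$$

*Proof:* By the hypotheses, the eigenvalues of $P$ on functions of mean zero lie in $[0,1-1/T]$. The function $h=\mathbb 1_x/\pi(x)-1$ has mean zero, and reversibility gives $P_x^t/\pi-1=P^th$. Thus

$$
2\|P_x^t-\pi\|\le\|P^th\|_{L^2(\pi)}\le e^{-t/T}\pi(x)^{-1/2}.
$$

Once $t$ reaches the integer part of the right side of (2), this is at most $e^{1/T}\epsilon\le2\epsilon$. ■

## IV. Single-Scan MCMCDA

### A. The Algorithm

The chain $\mathcal M$ of [2, Algorithm 1] stays at its current state $\omega$ with probability $\frac12$. Otherwise it draws a uniform edge $e\in E$ and proposes:

1. $\omega'=\omega-e$, if $e\in\omega$ (*deletion*);
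2. $\omega'=\omega+e$, if both ends of $e$ are unmatched (*addition*);
3. $\omega'=\omega+e-e'$, if exactly one end of $e$ is matched, by the edge $e'$ (*switch*);
4. $\omega'=\omega$, in the remaining case.

The proposal is accepted with probability $\min\{1,\pi(\omega')/\pi(\omega)\}$. Each move to a different state is proposed by exactly one edge, and so is its reverse. Hence $\mathcal M$ is reversible, and distinct states one move apart satisfy

$$
Q(\omega,\omega')=\frac{\min\{\pi(\omega),\pi(\omega')\}}{2|E|}. \tag{3}
$$

### B. Analysis

We keep the constants of [2]. Let $m_1=\max\{1,\bar L\}$ and $m_2=\min\{1,\underline L\}$. Let $m_3$ and $m_4$ be the largest and smallest values of $\lambda_{\rm f}^{N-k}p_{\rm d}^k(1-p_{\rm d})^{K-k}$ over $0\le k\le K$, and set

$$
m_5(K,N)=K\log\frac{m_1}{m_2}+\log\frac{m_3}{m_4}+\log\big((K+1)!\,N!\big).
$$

**Theorem 2:** Under the assumptions of Section II, for every $x\in\Omega$ and $0<\epsilon\le1$, the chain $\mathcal M$ satisfies

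$$
\begin{aligned}
\tau_x(\epsilon)&\le4\Theta|E|\left(\tfrac12\log\pi(x)^{-1}+\log\epsilon^{-1}\right)\\
&\le4RKN\left(m_5(K,N)+\log\epsilon^{-1}\right).
\end{aligned} \tag{4}
$$

*Remark 1:* The bound of [2, Theorem 2] is $4R^4K^2N(m_5(K,N)+\log\epsilon^{-1})$. It follows from (4) because $R^3K\ge1$.

Independent runs of $\mathcal M$ therefore give samples whose law is close to $\pi$. Their empirical frequencies estimate the association probabilities.

**Theorem 3:** Let $0<\epsilon_1,\epsilon_2\le1$ and $0<\eta<\frac12$, and let $p$ be a distribution with $\|p-\pi\|\le\epsilon_1\epsilon_2/8$. Draw $s\ge8\epsilon_1^{-2}\epsilon_2^{-1}\log\eta^{-1}$ independent samples from $p$, and let $\hat\beta_{jk}$ be the frequency of the event defining $\beta_{jk}$. For each pair $(j,k)$, with probability at least $1-\eta$,

$$
|\hat\beta_{jk}-\beta_{jk}|\le\epsilon_1\max\{\beta_{jk},\epsilon_2\}. \tag{5}
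$$

*Remark 2:* The relative error is at most $\epsilon_1$ when $\beta_{jk}\ge\epsilon_2$, and the absolute error is at most $\epsilon_1\epsilon_2$ otherwise. This gives both guarantees of [2, Theorem 3], where the constant in the sample size is 504. As in the proof given there, the confidence level refers to each pair. To cover all pairs at once, replace $\eta$ by $\eta/(K(N+1))$.

*Remark 3:* There are at most $(N+1)^K$ matchings, and each has $\prod_{e\in\omega}\theta_e\in[R^{-K},R^K]$. Hence $\pi(x)^{-1}\le(R^2(N+1))^K$. With $\epsilon_0=\epsilon_1\epsilon_2$, Theorems 2 and 3 achieve (5) in a total of

$$
O\Big(\epsilon_1^{-2}\epsilon_2^{-1}\log\eta^{-1}\cdot RKN\big(K\log(R(N+1))+\log\epsilon_0^{-1}\big)\Big)
$$

steps. For fixed $K$ and $R$, this implies the complexity $O(\epsilon_0^{-2}\log\eta^{-1}\,N(N\log N+\log\epsilon_0^{-1}))$ stated in [2].

## V. Conclusions

The mixing time bound and the approximation guarantee for single-scan MCMCDA follow from one inequality for weighted matchings. That inequality can be proved by direct induction when a function is centered at its mean on the graph with one vertex removed. The resulting bound on the spectral gap uses only an upper bound on the edge weights. The lower bound supplied by measurement validation serves only to control the probability of the initial state.

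## VI. Appendix

### A. Proof of Theorem 2

Let $H$ be any finite simple graph with positive edge weights $\theta_e$. On its matchings, define

$$
\pi_H(\omega)=\frac1{Z_H}\prod_{e\in\omega}\theta_e,
$$

where $Z_H$ is the normalizing constant. Write $\mathbb E_H$ and $\operatorname{Var}_H$ for the mean and variance under $\pi_H$. Subgraphs inherit their weights, and a function on the matchings of $H$ restricts to the matchings of any subgraph.

Suppose that $x$ is unmatched in $\omega$ and that $y\sim x$, meaning that $y$ is a neighbor of $x$. Let $\omega^{x\to y}$ be obtained by removing the edge of $\omega$ at $y$, if there is one, and then inserting $xy$. This is an addition or a switch. Define

$$
\mathcal D_H(f)=\sum_\omega\pi_H(\omega)\sum_{x\text{ unmatched in }\omega}\ \sum_{y\sim x}\theta_{xy}\big(f(\omega^{x\to y})-f(\omega)\big)^2. \tag{6}
$$

**Lemma 1:** Every real function $f$ on the matchings of $H$ satisfies $\operatorname{Var}_Hf\le\mathcal D_H(f)$. Moreover, for every vertex $v$ of $H$,

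$$
(\mathbb E_Hf-\mathbb E_{H-v}f)^2\le\mathcal D_H(f)-\operatorname{Var}_Hf. \tag{7}
$$

*Proof:* We use induction on the number of vertices. If there are none, the variance and $\mathcal D_H(f)$ are both zero. Otherwise fix $v$ and put $a=\mathbb E_{H-v}f$. Since $\mathbb E_H(f-a)^2=\operatorname{Var}_Hf+(\mathbb E_Hf-a)^2$, both claims follow if we show that $\mathbb E_H(f-a)^2\le\mathcal D_H(f)$.

*Step 1 (Condition on the partner of $v$).* For $u\sim v$, let $H_u=H-v-u$, and put $f_u(\sigma)=f(\sigma+uv)$ for matchings $\sigma$ of $H_u$. With probability $p_0=Z_{H-v}/Z_H$, the vertex $v$ is unmatched, and the matching then has law $\pi_{H-v}$. With probability $p_u=\theta_{uv}Z_{H_u}/Z_H$, it is matched to $u$, and the other edges then have law $\pi_{H_u}$. Set

$$
g_u=\mathbb E_{H-v}\big[f(\omega^{v\to u})-f(\omega)\big].
$$

Then

$$
\mathcal D_H(f)\ge p_0\mathcal D_{H-v}(f)+\sum_{u\sim v}p_u\mathcal D_{H_u}(f_u)+\sum_{u\sim v}p_0\theta_{uv}\,g_u^2. \tag{8}
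$$

Indeed, the three parts come from disjoint sets of terms of (6). The first collects the terms with $v$ unmatched and $x,y\ne v$. The second collects those with $uv\in\omega$ and $x,y\notin\{u,v\}$. The third is at most the sum of the terms with $x=v$, since a squared mean is at most the mean square.

*Step 2 (Make one move).* Fix $u\sim v$ and draw $\omega$ from $\pi_{H-v}$. Let $r_0=Z_{H_u}/Z_{H-v}>0$ be the probability that $u$ is unmatched, and let $r_w$ be the probability that $u$ is matched to $w$. Note that

$$
r_0+\sum_wr_w=1,\qquad p_u/r_0=p_0\theta_{uv}. \tag{9}
$$

The edges of $\omega$ that avoid $u$ have conditional law $\pi_{H_u}$ in the first case and $\pi_{H_u-w}$ in the second. The matching $\omega^{v\to u}$ consists of these edges and $uv$. Therefore

$$
a+g_u=\mathbb E_{H-v}f(\omega^{v\to u})=r_0\,\mathbb E_{H_u}f_u+\sum_wr_w\,\mathbb E_{H_u-w}f_u,
$$

which rearranges to

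$$
\mathbb E_{H_u}f_u-a=r_0\cdot\frac{g_u}{r_0}+\sum_wr_w\big(\mathbb E_{H_u}f_u-\mathbb E_{H_u-w}f_u\big).
$$

The right side is a convex combination. By the induction hypothesis for $H_u$, the square of each difference in parentheses is at most the nonnegative number $\mathcal D_{H_u}(f_u)-\operatorname{Var}_{H_u}f_u$. Convexity of the square gives

$$
(\mathbb E_{H_u}f_u-a)^2\le\frac{g_u^2}{r_0}+\mathcal D_{H_u}(f_u)-\operatorname{Var}_{H_u}f_u. \tag{10}
$$

*Step 3 (Sum).* Apply the induction hypothesis for $H-v$ together with (10) and (9), and then apply (8):

$$
\begin{aligned}
\mathbb E_H(f-a)^2&=p_0\operatorname{Var}_{H-v}f+\sum_{u\sim v}p_u\Big[\operatorname{Var}_{H_u}f_u+(\mathbb E_{H_u}f_u-a)^2\Big]\\
&\le p_0\mathcal D_{H-v}(f)+\sum_{u\sim v}\Big[p_u\mathcal D_{H_u}(f_u)+p_0\theta_{uv}\,g_u^2\Big]\\
&\le\mathcal D_H(f).\qquad\blacksquare
\end{aligned}
$$

**Lemma 2:** The Dirichlet form of $\mathcal M$ satisfies $\mathcal D_G(f)\le4\Theta|E|\,\mathcal E(f)$ for all $f$.

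*Proof:* Take a term of (6) for $H=G$, and write $\omega'=\omega^{x\to y}$. Its coefficient $\theta_{xy}\pi(\omega)$ equals $\pi(\omega')$ for an addition, and $\theta_{e'}\pi(\omega')$ for a switch that removes $e'$. In both cases it is at most $\Theta\min\{\pi(\omega),\pi(\omega')\}$, which is $2\Theta|E|\,Q(\omega,\omega')$ by (3). Each such unordered pair $\{\omega,\omega'\}$ occurs twice in (6): an addition occurs once for each end of the new edge, and a switch occurs once in each direction. ■

By Lemmas 1 and 2, Theorem 1 applies to $\mathcal M$ with $T=4\Theta|E|$. This is the first inequality of (4).

For the second, note that the right side of (1) lies between $m_2^Km_4$ and $m_1^Km_3$. A matching is determined by a set of targets and an injection of that set into the measurements, so $|\Omega|\le2^KN!\le(K+1)!\,N!$. Thus

$$
\log\pi(x)^{-1}\le\log\left(|\Omega|\,\frac{m_1^Km_3}{m_2^Km_4}\right)\le m_5(K,N).
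$$

Since $\Theta\le R$ and $|E|\le KN$, Theorem 2 follows. ■

### B. Proof of Theorem 3

We use Bernstein's inequality [13, Chapter 2] in the following form. If $\hat q$ is the average of $s$ independent Bernoulli variables of mean $q$, then for $t>0$,

$$
\Pr(|\hat q-q|\ge t)\le2\exp\left(-\frac{st^2}{2q+2t/3}\right).
$$

Let $q$ be the probability under $p$ of the event defining $\beta_{jk}$. Put $b=\max\{\beta_{jk},\epsilon_2\}$ and $t=7\epsilon_1b/8$. The hypothesis on $p$ gives $|q-\beta_{jk}|\le\epsilon_1b/8$, so (5) can fail only if $|\hat\beta_{jk}-q|\ge t$. It also gives $q\le9b/8$, whence $2q+2t/3\le3b$. Since $t^2\ge\frac34\epsilon_1^2b^2$ and $b\ge\epsilon_2$, the probability of failure is at most

$$
2\exp(-s\epsilon_1^2b/4)\le2\eta^2\le\eta.\qquad\blacksquare
$$
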